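# Sharp convergence thresholds and minimal periods for expansive cyclic projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Luke, Thao and Tam proved local linear convergence of cyclic projections onto $m$ nonconvex, possibly disjoint sets under the condition $m\varepsilon\kappa^2<1$. Here $\varepsilon$ measures the expansiveness of the projectors and $\kappa$ is a constant of metric subregularity. We ask how far this condition can be relaxed. For $m\ge3$ and projectors that are only pointwise almost firmly nonexpansive, the constant $1$ cannot be increased. Suppose instead that the projectors are single-valued and Lipschitz near an isolated cycle, that their moduli have product at most $L\in(1,\sqrt2]$, and that $\kappa\ge1/2$ bounds the modulus of subregularity at each point of the cycle. We then find, for every $m\ge2$, the exact condition on $(L,\kappa)$ that guarantees local linear convergence. For fixed $m$ and $L\downarrow1$ it reads $\kappa(L-1)<\min\{1,\tan(\pi/m)\}+o(1)$, so the dependence on $\kappa$ is linear rather than quadratic. We also prove a sharp lower bound on the period of a periodic orbit of cyclic projections onto $m\ge3$ sets when the steps are shorter than the reach of the sets. Two-dimensional spheres in $\mathbb R^5$ show that both results are optimal.

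**Mathematics Subject Classification:** Primary 49J53, 65K10; Secondary 47H09, 37C25, 90C26.

## 1 Introduction

The projector onto a nonconvex set can increase distances. When the sets of a feasibility problem do not intersect, this effect need not fade near a limit cycle, because the steps of the cycle have positive length. Luke, Thao and Tam [13] showed that enough regularity of the fixed points compensates for it. Suppose that each of the $m$ projectors is pointwise almost firmly nonexpansive at the cycle with violation $\varepsilon_j$, and that the residual of their composition is metrically subregular with constant $\kappa$. The argument of [13, Theorem 3.2] then gives local linear convergence provided that

$$m\,\varepsilon\,\kappa^2<1,\qquad \varepsilon:=\prod_{j=1}^m(1+\varepsilon_j)-1. \tag{1}$$

The same two properties underlie later work on inconsistent feasibility [12, 4]. For general averaged mappings, a rotation shows that the corresponding rate estimate is tight [17]. Compositions of projectors have more structure. For $m\ge3$, however, that structure does not include a variational characterization of their cycles [2].

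We show that the optimality of (1) depends on whether the expansion is controlled only at the cycle or on a neighborhood of it. With pointwise control and $m\ge3$, the right-hand side of (1) cannot be increased (Example 3.5). With Lipschitz control, (1) can be improved by a whole power of $\kappa$. For $m\ge3$, $\theta\in[0,\pi]$ and $L>1$ put

$$\ell_m(\theta):=\frac{\cos\frac{\pi-\theta}{m}}{\cos\frac{\pi}{m}},\qquad \theta_m(L):=\max\{\theta\in[0,\pi]:\ell_m(\theta)^m\le L\}.$$

Put $\theta_2(L):=0$, and for $m\ge2$ let

$$\mu_m(L):=\max\Big\{L-1,\ 2\sin\frac{\theta_m(L)}2\Big\}.$$

Consider an isolated cycle near which the projectors are single-valued and Lipschitz, with moduli whose product is at most $L\in(1,\sqrt2]$. This range covers the expansion factors allowed for almost nonexpansive mappings in [13]. Let $\kappa\ge1/2$ bound the modulus of subregularity at each of the $m$ points of the cycle. Theorem 3.3 states that these data guarantee local linear convergence *if and only if*

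$$\kappa\,\mu_m(L)<1. \tag{2}$$

For $m\le4$ this is simply $\kappa(L-1)<1$. To compare (2) with (1), suppose that the projectors are smooth and that $L$ is the product of the norms of their derivatives. Then $1+\varepsilon\ge L^2$. For fixed $m$, condition (1) therefore tolerates an expansion $L-1$ of order at most $\kappa^{-2}$, whereas the true order is $\kappa^{-1}$.

The angle $\theta_m(L)$ also governs the iteration away from fixed points. Let $m\ge3$, let the $j$th set have reach at least $\varrho_j$, and suppose that the steps onto it have length at most $\delta_j<\varrho_j$. Theorem 3.4 states that an orbit which first closes up after $N\ge2$ sweeps must satisfy

$$N\ \ge\ \frac{2\pi}{\theta_m(L)},\qquad L=\prod_{j=1}^m\frac{\varrho_j}{\varrho_j-\delta_j},$$

and that this bound is sharp. There is no restriction on the size of $L$ here. The result is an analogue for projection methods of Yorke's period bound for Lipschitz flows [19].

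The closest earlier results are linear. The curve $\theta\mapsto\ell_m(\theta)^{-m}e^{\pm i\theta}$ bounds the numerical ranges of products of $m$ orthogonal projections onto subspaces [16]. It also bounds the set of Bargmann invariants of order $m$ [11, 15, 18], and the vectors in Example 3.2 are the extremal configurations from that literature. For smooth projectors, the sufficiency of (2) can be deduced from these results by linearization. That route is not available for Lipschitz projectors, nor for periodic orbits of finite size.

We attach a spectral measure to the nonlinear orbit instead (Section 2.1). Subgradient inequalities constrain this measure, as in the multiplier method of Zames and Falb [20]; see [10] for the use of exponentially weighted multipliers in optimization. Sharp multipliers come from a discrete Wirtinger inequality of the type studied in [5] (Section 2.2). Wirtinger's inequality was applied to period bounds in [3]. The abstract theorems are in Section 2.3. Section 3 contains the applications and the extremal examples.

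### 1.1 Basic definitions and notation

We write $\mathbb E$ and $\mathbb Y$ for finite dimensional Euclidean spaces, and regard complex spaces as real ones. Sets, mappings and constants indexed by $j=1,\dots,m$ are extended $m$-periodically. For a proper function $f:\mathbb E\to\mathbb R\cup\{+\infty\}$, convex or not, and $x\in\operatorname{dom}f$, let

$$\partial f(x):=\{g: f(x')\ge f(x)+\langle g,x'-x\rangle\ \text{ for all }x'\}.$$

This mapping is always monotone. The indicator function of a set $\Omega$ is $\iota_\Omega$, and its metric projector is $P_\Omega$. The *reach* of a closed set is the supremum of those $\varrho$ for which every point at distance less than $\varrho$ from the set has a unique projection. The *Lipschitz modulus* $\operatorname{lip}G(\bar x)$ is the infimum of the Lipschitz constants of $G$ on neighborhoods of $\bar x$.

Following [13], a set-valued mapping $G$ with $G\bar x=\{\bar x^+\}$ is *pointwise almost firmly nonexpansive* at $\bar x$ with violation $\varepsilon$ if

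$$\|h^+\|^2+\|h-h^+\|^2\le(1+\varepsilon)\|h\|^2$$

for all small $h$ and all $h^+\in G(\bar x+h)-\bar x^+$.

For $m\ge3$, differentiation gives

$$m\log\ell_m(\theta)=\int_0^\theta\tan\frac{\pi-u}{m}\,du. \tag{3}$$

Hence $\ell_m$ is strictly increasing, $\theta_m(L)$ is nondecreasing in $m$, and $\theta_m(L)\sim(L-1)\cot(\pi/m)$ as $L\downarrow1$. Since $\ell_4(\theta)^4=(1+\sin\frac\theta2)^2$, we have $\mu_m(L)=L-1$ for $m\le4$.

## 2 General theory: cyclic compositions

Throughout this section $L_1,\dots,L_m$ are positive numbers with $L:=L_1\cdots L_m>1$, and $\lambda:=L^{1/m}$.

### 2.1 Proximal sequences

The following definition isolates the property of projection orbits that we use.

**Definition 2.1 (proximal sequences).** A sequence $(x_n)_{n\ge0}$ in $\mathbb E$ is *proximal with constants* $L_1,\dots,L_m$ if there are proper functions $f_1,\dots,f_m$ such that

$$L_nx_{n-1}-x_n\in\partial f_n(x_n)\qquad(n\ge1).$$

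It is *centered* if these functions can be chosen with $f_j\ge f_j(0)=0$.

Only the product of the constants matters. The numbers $c_n:=\lambda^n/(L_1\cdots L_n)$ are $m$-periodic. Put $z_n:=c_nx_n$ and replace $f_n$ by $c_n^2f_n(\cdot/c_n)$. Then

$$g_n:=\lambda z_{n-1}-z_n\in\partial f_n(z_n). \tag{4}$$

**Definition 2.2 (admissible pairs).** Let $\nu$ be a probability measure on $\mathbb R/2\pi\mathbb Z$ and let $r\in[1,\lambda]$. Write

$$R:=r^m,\qquad\gamma:=\lambda/r,\qquad X(t):=R-e^{-imt},$$

and, for a continuous function $\Pi$,

$$I(\Pi):=\int\operatorname{Re}\big[(\gamma e^{it}-1)\Pi(t)\big]\,d\nu(t).$$

The pair $(\nu,r)$ is *admissible* if

$$I(1)\ge0,\qquad I(X)\ge0,\qquad I(|X|^2)\ge0. \tag{5}$$

Its *residual* is $\Delta:=(\int|X|^2d\nu)^{1/2}$.

Every proximal sequence that fails to decay, in one of the two senses below, produces an admissible pair.

**Lemma 2.3 (spectral measures).** *Let $(x_n)$ be proximal with constants $L_1,\dots,L_m$.*

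*(i) Suppose that $(x_n)$ is centered, does not tend to $0$, and satisfies $\|x_n\|\le\kappa\|x_{n+m}-x_n\|$ for all $n$. Then there is an admissible pair with $\Delta\ge1/\kappa$.*

*(ii) Suppose that $(x_n)$ is $mN$-periodic but not $m$-periodic. Then there is an admissible pair with $r=1$ and $\Delta\ge2\sin(\pi/N)$.*

*Proof.* The hypotheses pass to the sequence $(z_n)$ in (4). In each case we construct a number $r\in[1,\lambda]$ and a positive linear functional $\mathcal M$ on a space of real sequences such that

$$\mathcal M\big[\|z_n\|^2\big]=1,\qquad \mathcal M[b_{n+1}]=r^2\mathcal M[b_n],\qquad \mathcal M\big[\langle g_{n+1},z_{n+1}\rangle\big]\ge0. \tag{6}$$

(i): Since the sequence is centered, $0\le f_n(z_n)\le\langle g_n,z_n\rangle$. In particular $\|z_n\|\le\lambda\|z_{n-1}\|$. Thus no $z_n$ vanishes, and $r:=\limsup\|z_n\|^{1/n}$ lies in $[1,\lambda]$.

For $\sigma>r$ let $E_k:=\sum_{n\ge k}\sigma^{-2n}\|z_n\|^2$. Because $E_k\ge\sigma^{-2k}\|z_k\|^2$, we have $\sup_kE_{k+1}/E_k\ge r^2/\sigma^2$. We may therefore choose $k=k(\sigma)$ so that $E_{k+1}/E_k\to1$ as $\sigma\downarrow r$. For sequences $b_n=O(\|z_n\|^2)$ define

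$$\mathcal M[b_n]:=\lim_{\sigma\downarrow r}\ E_k^{-1}\sum_{n\ge k}\sigma^{-2n}b_n,$$

where the limit is taken along a fixed ultrafilter. The contribution of the term $n=k$ is $O(1-E_{k+1}/E_k)$, which tends to zero. This gives the shift rule in (6). The other two properties are clear.

(ii): Let $\bar z_n$ and $\bar g_n$ be the means of $z_{n+km}$ and $g_{n+km}$ over $k=0,\dots,N-1$. Replace $z_n$ by $z_n-\bar z_n$, $g_n$ by $g_n-\bar g_n$, and $f_n$ by $f_n(\cdot+\bar z_n)-\langle\bar g_n,\cdot\rangle$. Then (4) still holds, and $(z_n)$ is not identically zero. Let $r=1$, and let $\mathcal M$ be the suitably normalized sum over one period. By monotonicity,

$$\sum_{k=0}^{N-1}\langle g_{n+km},z_{n+km}\rangle=\frac1{2N}\sum_{k,l=0}^{N-1}\langle g_{n+km}-g_{n+lm},z_{n+km}-z_{n+lm}\rangle\ge0,$$

so (6) holds.

In both cases the numbers $\mathcal M[\langle r^{-k}z_{n+k},r^{-l}z_{n+l}\rangle]$, $k,l\ge0$, form a positive semidefinite Toeplitz matrix with unit diagonal. By Herglotz's theorem there is a probability measure $\nu$ with

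$$\mathcal M[\langle z_{n+k},z_{n+l}\rangle]=r^{k+l}\int\cos((k-l)t)\,d\nu .$$

Abbreviate $z=z_{n+1}$, $g=g_{n+1}$, $z'=z_{n+m+1}$ and $g'=g_{n+m+1}$. Expanding the inner products gives

$$\mathcal M[\langle g,z\rangle]=r^2I(1),\qquad \mathcal M[\langle g',z'-z\rangle]=r^2R\,I(X),\qquad \mathcal M[\langle g'-g,z'-z\rangle]=r^2I(|X|^2).$$

The first quantity is nonnegative by (6), and the third by monotonicity. The second is at least

$$\mathcal M[f_{n+1}(z')-f_{n+1}(z)]=(R^2-1)\,\mathcal M[f_{n+1}(z)].$$

This is nonnegative in case (i) and zero in case (ii). Hence $(\nu,r)$ is admissible.

Finally, $\Delta^2=\mathcal M[\|z_{n+m}-z_n\|^2]$. In case (i) this is at least $\kappa^{-2}$. In case (ii) each sequence $(z_{n+km})_k$ is $N$-periodic with mean zero, so its discrete Fourier expansion gives $\Delta^2\ge4\sin^2(\pi/N)$. $\square$

### 2.2 Bounds on the residual

To bound $\Delta$ from above we combine the three inequalities (5). The next lemma supplies the coefficients.

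**Lemma 2.4 (a trigonometric inequality).** *Let $m\ge3$ and $\theta\in(0,\pi)$. There are constants $\alpha\ge0$ and $\beta\ge m+(m-1)(m-2)/m$ such that the function*

$$\Pi(t):=\alpha+\beta(1-\cos mt)+im\sin mt$$

*satisfies*

$$\operatorname{Re}\big[(\ell_m(\theta)e^{it}-1)\Pi(t)\big]\le\cos mt-\cos\theta\qquad\text{for all }t. \tag{7}$$

*If $m\ge4$, then in addition*

$$\alpha\ge\frac{m\pi}{4\tau}\sin\frac\theta2,\qquad\tau:=\tan\frac\pi m. \tag{8}$$

*Proof.* If $w_0,\dots,w_m\in\mathbb C$ and $w_0=-w_m$, then

$$\sum_{j=1}^m\operatorname{Re}(\overline{w_{j-1}}\,w_j)\le\cos\frac\pi m\sum_{j=1}^m|w_j|^2. \tag{9}$$

Indeed, the mapping $(w_1,\dots,w_m)\mapsto(-w_m,w_1,\dots,w_{m-1})$ is unitary and its $m$th power is $-\mathrm{Id}$. Its eigenvalues therefore have real part at most $\cos(\pi/m)$.

Put $\psi:=(\pi-\theta)/m$ and $p_j:=\sin j\psi$. We apply (9) to

$$w_j:=e^{ijt}\big(p_j-p_{m-j}e^{imt}\big)\qquad(j=0,\dots,m).$$

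Define

$$D:=\frac{\sin\theta}{\sin\psi},\quad S:=\sin\theta\sin\psi=p_1p_m,\quad A:=m\cos\psi+D\cos\theta,\quad B:=D+m\cos\psi\cos\theta.$$

With all sums taken over $j=1,\dots,m$, the product-to-sum formulas give

$$2\sum p_{j-1}p_j=A,\qquad 2\sum p_{j-1}p_{m-j}=B-mS,\qquad 2\sum p_jp_{m-j+1}=B+mS,$$

$$\sum(p_j^2+p_{m-j}^2)=m+D\cos\psi\cos\theta,\qquad 2\sum p_jp_{m-j}=D\cos\psi+m\cos\theta.$$

Set $\alpha:=(A-B)/S$ and $\beta:=B/S$. The first line yields

$$\sum\overline{w_{j-1}}\,w_j=e^{it}(A-B\cos mt+imS\sin mt)=Se^{it}\Pi(t).$$

Since $D\sin^2\psi=S$, the second line yields

$$\cos\psi\sum|w_j|^2=A-S\cos\theta-(B-S)\cos mt=S\big(\operatorname{Re}\Pi(t)+\cos mt-\cos\theta\big).$$

Multiplying (9) by $\ell_m(\theta)/S$ gives (7).

It remains to estimate the coefficients. Concavity of the sine gives $p_{j-1}\ge\frac{j-1}mp_m$. For $1\le j\le m-1$ we also have $p_{m-j}\ge p_1$. Hence

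$$\beta-m=\frac2S\sum p_{j-1}p_{m-j}\ge\frac{(m-1)(m-2)}m.$$

Next, with $\operatorname{sinc}u:=\sin u/u$,

$$\alpha=m(1-q)\cot\psi\,\tan\frac\theta2,\qquad q:=\frac{D}{m\cos\psi}=\frac{\operatorname{sinc}(m\psi)}{\operatorname{sinc}(2\psi)}.$$

As $\operatorname{sinc}$ decreases on $(0,\pi)$, we have $q\le1$, and so $\alpha\ge0$.

Now let $m\ge4$ and $y:=m\psi/2=(\pi-\theta)/2$. Then $2\psi\le y$, so $q\le\operatorname{sinc}(2y)/\operatorname{sinc}(y)=\cos y$. Convexity of the tangent gives $\tan\psi\le2\tau y/\pi$. Therefore

$$\alpha\ge\frac{m\pi}{2\tau y}(1-\cos y)\cot y=\frac{m\pi}{2\tau y}\tan\frac y2\,\cos y\ge\frac{m\pi}{4\tau}\sin\frac\theta2.\qquad\square$$

**Proposition 2.5 (residuals of admissible pairs).** *Let $(\nu,r)$ be admissible, and suppose that $\theta:=\theta_m(L)<\pi$.*

*(i) If $m\ge3$ and $r=1$, then $\Delta\le2\sin(\theta/2)$.*

*(ii) If $m\ge5$ and $L\le\sqrt2$, then $\Delta\le2\sin(\theta/2)$.*

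*(iii) If $m=4$ and $L\le\sqrt2$, then $\Delta\le L-1$.*

Part (i) controls orbits that neither grow nor decay exponentially. Parts (ii) and (iii) also control orbits that escape from a fixed point at an exponential rate.

*Proof.* Write $d:=R-1$, $V(t):=1-\cos mt$ and $\bar V:=\int V\,d\nu$. Then

$$X=d+V+i\sin mt,\qquad|X|^2=d^2+2RV,\qquad\Delta^2=d^2+2R\bar V.$$

For (i) and (ii), put $\Delta_0:=2\sin(\theta/2)$ and take $\alpha,\beta,\Pi$ from Lemma 2.4. Note that $\ell_m(\theta)=\lambda$. We can write

$$\Pi=\alpha'+mX+\frac{\beta-m}{2R}|X|^2,\qquad\text{where}\quad \alpha':=\alpha-\frac Y{2R},\quad Y:=\beta d^2+md(R+1).$$

By (5), $I(\Pi)\ge\alpha'I(1)$. Now integrate (7), using $\lambda e^{it}-1=r(\gamma e^{it}-1)+(r-1)$. This gives

$$r\alpha'I(1)+(r-1)(\alpha+\beta\bar V)\le\tfrac12\Delta_0^2-\bar V.$$

Multiply by $2R$ and put $W:=1+(r-1)\beta$ to obtain

$$W(\Delta^2-d^2)\le R\Delta_0^2-2R(r-1)\alpha-2R\alpha'\,rI(1),\qquad 0\le rI(1)\le\lambda-r. \tag{10}$$

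(i): Here $d=0$, $W=R=1$ and $\alpha'=\alpha\ge0$, so (10) gives $\Delta\le\Delta_0$.

(ii): The function $(u-1)/\log u$ increases on $(1,\infty)$ and is less than $6/5$ at $u=\sqrt2$. Also $\beta\ge\frac65m$, because $m\ge5$. Hence

$$d\le\tfrac65\log R\le\tfrac65m(r-1)\le\beta(r-1),\qquad\text{and so}\quad R\le W. \tag{11}$$

Suppose first that $\alpha'\ge0$, that is, $2R\alpha\ge Y$. Then (10) and (11) give

$$W\Delta^2\le R\Delta_0^2+Wd^2-(r-1)Y=R\Delta_0^2+d\big(d-m(r-1)(R+1)\big)\le W\Delta_0^2.$$

Suppose next that $\alpha'<0$. Let $H:=\Delta_0^2-2(\lambda-1)\alpha$. Taking $t=0$ in (7) shows that $H\ge0$. Inserting the upper bound for $rI(1)$ into (10) gives

$$W(\Delta^2-d^2)\le RH+(\lambda-r)Y. \tag{12}$$

By (11) and the inequality $r^{m-1}\ge1+(m-1)(r-1)$,

$$\beta d+m(R+1)\le2m+\tfrac65m(r-1)(\beta+m)\le2m+2m(r-1)(\beta+m-1)\le2mr^{m-1}W.$$

Convexity gives $mr^{m-1}(\lambda-r)\le L-R$. It follows that

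$$(\lambda-r)Y\le2Wd(L-R)\le W\big((L-1)^2-d^2\big).$$

Together with (12) and $R\le W$, this yields $\Delta^2\le H+(L-1)^2$. It remains to show that $(L-1)^2\le2(\lambda-1)\alpha$.

For $u\in[0,\pi]$ we have $\tan\frac{\pi-u}m\le\tau(1-\frac u\pi)\le\tau\cos\frac u2$. So (3) gives $\log L\le2\tau\sin(\theta/2)$. We also have $\log L\le m(\lambda-1)$. Using (8),

$$(L-1)^2\le\tfrac{36}{25}(\log L)^2\le\tfrac{36}{25}\,m(\lambda-1)\cdot2\tau\sin\frac\theta2\le\frac{144\,\tau^2}{25\pi}\cdot2(\lambda-1)\alpha.$$

Since $\tau^2\le\tan^2(\pi/5)=5-2\sqrt5<0.53$, the factor $144\tau^2/(25\pi)$ is less than $1$. This proves (ii).

(iii): Put $u:=1-1/\gamma$, so that $0\le u\le1/4$. Let $v(t):=1-\cos t$ and $J:=vV+\sin t\sin4t$. The inequalities (5) read

$$\int v\,d\nu\le u,\qquad\int(d\cdot v+J)\,d\nu\le u(d+\bar V),\qquad\int v|X|^2d\nu\le u\Delta^2.$$

In particular $\int J\,d\nu\le u(d+\bar V)$ and $\int vV\,d\nu\le u\Delta^2/2$. For $m=4$,

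$$V=8\cos^2t\,(1+\cos t)\,v,\qquad J=4\cos t\,(2\cos t-1)(1+\cos t)\,v.$$

Consequently

$$V=2J+8v\cos t\sin^2t\le2J+v\sqrt{8V}.$$

Integrating and applying the Cauchy–Schwarz inequality gives $\bar V\le2u(d+\bar V)+2u\Delta$. Therefore

$$\Delta^2-d^2=2R\bar V\le\frac{4uR}{1-2u}(\Delta+d),\qquad\text{and so}\quad\Delta\le R\,\frac{1+2u}{1-2u}-1.$$

For $0\le u\le1/4$ we have

$$(1+2u)(1-u)^4=1-2u-2u^2+8u^3-7u^4+2u^5\le1-2u.$$

Hence $\Delta\le R(1-u)^{-4}-1=R\gamma^4-1=L-1$. $\square$

### 2.3 Convergence and periodicity of Picard iterations

Let $m\ge2$ and let $\bar x_1,\dots,\bar x_m=\bar x_0$ be points of $\mathbb E$. Let $G_j$ map a neighborhood of $\bar x_{j-1}$ into a set $\Omega_j\subset\mathbb E$, with $G_j\bar x_{j-1}=\bar x_j$. We call $(\bar x_j)$ a *cycle*. The *return mapping*

$$T_j:=G_{j+m}\circ\dots\circ G_{j+1}$$

has $\bar x_j$ as a fixed point.

**Theorem 2.6 (local linear convergence).** *Let $1<L\le\sqrt2$ and $\kappa\ge1/2$. Suppose that each $G_j$ is the gradient of a convex function near $\bar x_{j-1}$, and that for every $j$:*

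*(a) $\operatorname{lip}G_j(\bar x_{j-1})\le L_j$;*

*(b) for every $\kappa'>\kappa$, all $x\in\Omega_j$ close enough to $\bar x_j$ satisfy $\|x-\bar x_j\|\le\kappa'\|T_jx-x\|$.*

*If $\kappa\mu_m(L)<1$, then there are constants $C>0$ and $c\in(0,1)$ such that*

$$\|T_0^kx-\bar x_0\|\le Cc^k\|x-\bar x_0\|\qquad\text{for all }k\ge0\text{ and all }x\text{ near }\bar x_0. \tag{13}$$

Assumption (b) says that $\bar x_j$ is an isolated fixed point and that $T_j-\mathrm{Id}$ is metrically subregular there, relative to $\Omega_j$, with modulus at most $\kappa$. The restriction $\kappa\ge1/2$ costs nothing: if (b) holds with $\kappa<1/2$, the triangle inequality shows that $T_j$ moves nearby points of $\Omega_j$ away from $\bar x_j$.

*Proof of Theorem 2.6.* If $m<4$, append identity mappings with constants $1$ and sets $\Omega_m$. This changes none of $L$, $\kappa$ and $\mu_m(L)$. So we may assume that $m\ge4$. Since $\kappa\ge1/2$ and $\kappa\mu_m(L)<1$, we have $\theta_m(L)<\pi$.

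We claim that there is an integer $k_0$ such that every $x\in\Omega_0$ near $\bar x_0$ satisfies

$$\|T_0^kx-\bar x_0\|\le\tfrac12\|x-\bar x_0\|\qquad\text{for some }k\in\{1,\dots,k_0\}.$$

The mapping $T_0$ is Lipschitz near $\bar x_0$ and takes values in $\Omega_0$. Repeated use of the claim therefore gives (13) with $c=2^{-1/k_0}$.

Suppose that the claim is false. Then there are points $x^i\in\Omega_0$ with $0<\epsilon_i:=\|x^i-\bar x_0\|\to0$ whose first $i$ iterates under $T_0$ are defined and lie at distance greater than $\epsilon_i/2$ from $\bar x_0$. Consider the rescaled mappings

$$Q_j^i(h):=\epsilon_i^{-1}\big(G_j(\bar x_{j-1}+\epsilon_ih)-\bar x_j\big).$$

They are gradients of convex functions on balls whose radii tend to infinity. By (a) and the Arzelà–Ascoli theorem, along a subsequence they converge locally uniformly to mappings $Q_j:\mathbb E\to\mathbb E$. Each $Q_j$ is $L_j$-Lipschitz, is the gradient of a convex function, and vanishes at $0$. We may also assume that $(x^i-\bar x_0)/\epsilon_i\to h_0$.

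Put $h_n:=Q_nh_{n-1}$. For each $n$, this is the limit of the rescaled $n$th point on the orbit of $x^i$. By the choice of $x^i$ and by (b),

$$\|h_{km}\|\ge\tfrac12,\qquad\|h_n\|\le\kappa\|h_{n+m}-h_n\|\qquad(k,n\ge0).$$

By Moreau's theorem [14, Corollaire 10.c], a nonexpansive gradient of a convex function on $\mathbb E$ has the form $(\mathrm{Id}+\partial f)^{-1}$ with $f$ proper, lower semicontinuous and convex. Apply this to $Q_j(\cdot/L_j)$. We obtain functions $f_j$ with $L_nh_{n-1}-h_n\in\partial f_n(h_n)$ and $0\in\partial f_j(0)$. Thus $(h_n)$ is a centered proximal sequence. Lemma 2.3(i) and Proposition 2.5(ii)–(iii) now give $1/\kappa\le\Delta\le\mu_m(L)$, a contradiction. $\square$

**Remark 2.7 (subregularity at one point of the cycle).** In [13] subregularity is imposed on a single return mapping. If (a) holds and (b) holds for $j=0$ with modulus $\kappa_0$, then (b) holds for every $j$ with $\kappa=1+L\kappa_0$. To see this, let $0<j<m$ and write $T_0=F'F$ and $T_j=FF'$, where $F=G_j\cdots G_1$. Up to factors tending to $1$ as $x\to\bar x_j$,

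$$\|T_jx-\bar x_j\|\le L_1\cdots L_j\,\kappa_0\,\|F'x-F'T_jx\|\le L\kappa_0\|x-T_jx\|,$$

and the triangle inequality finishes the argument. So $(1+L\kappa_0)\mu_m(L)<1$ is sufficient for (13). For fixed $m$ and $L\downarrow1$, this is asymptotically the same condition as (2).

**Theorem 2.8 (minimal periods).** *Let $m\ge3$. If a proximal sequence with constants $L_1,\dots,L_m$ is $mN$-periodic but not $m$-periodic, then $N\theta_m(L)\ge2\pi$. Equivalently, $L\ge\ell_m(2\pi/N)^m$.*

*Proof.* Necessarily $N\ge2$, so there is nothing to prove if $\theta_m(L)=\pi$. Otherwise Lemma 2.3(ii) and Proposition 2.5(i) give $\sin(\pi/N)\le\sin(\theta_m(L)/2)$. $\square$

## 3 Applications

### 3.1 Feasibility

In this section $\Omega_1,\dots,\Omega_m$ are nonempty closed sets and $G_j=P_{\Omega_j}$. We first construct the extremal sets and then state the theorems.

#### 3.1.1 Cones wrapped onto spheres

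The following construction multiplies the projector onto a cone, to first order, by any prescribed factor $\lambda>1$. Let $K_1,\dots,K_m\subset\mathbb Y$ be nonzero closed cones. Choose $m$-periodic heights $s_j$ with $s_j\ne s_{j-1}$, and define $b_j$ by

$$s_j-b_j=\lambda(s_{j-1}-b_j).$$

Neither side of this equation vanishes. For $a\ge0$ let

$$\Omega_j:=\big\{(y,s)\in K_j\times\mathbb R:\ \|y\|^2+(s-b_j)^2=\varrho_j^2\big\},\qquad\varrho_j:=\sqrt{a^2+(s_j-b_j)^2}. \tag{14}$$

**Lemma 3.1 (projectors onto wrapped cones).** *For $s\ne b_j$,*

$$P_{\Omega_j}(y,s)=\Big\{(0,b_j)+\varrho_j\frac{(p,s-b_j)}{\|(p,s-b_j)\|}\ :\ p\in P_{K_j}y\Big\}. \tag{15}$$

*If $a=0$, then the points $\bar x_j:=(0,s_j)$ form a cycle and the following hold.*

*(i) Each $P_{\Omega_j}$ is pointwise almost firmly nonexpansive at $\bar x_{j-1}$ with any violation greater than $2\lambda(\lambda-1)$.*

*(ii) If $K_j$ is a subspace, then $P_{\Omega_j}$ is smooth near $\bar x_{j-1}$ and has Lipschitz modulus $\lambda$ there.*

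*(iii) Suppose that $\mathbb Y$ is complex and that $P_{K_{j+m}}\cdots P_{K_{j+1}}$ acts on $K_j$ as multiplication by $\lambda^{-m}\zeta$, where $\zeta\in\mathbb C$. Then, as $x\to\bar x_j$ in $\Omega_j\setminus\{\bar x_j\}$,*

$$\frac{\|T_jx-\bar x_j\|}{\|x-\bar x_j\|}\to|\zeta|,\qquad\frac{\|T_jx-x\|}{\|x-\bar x_j\|}\to|\zeta-1|.$$

*Proof.* Move the origin to $(0,b_j)$. To project onto the cone $K_j\times\mathbb R$, or onto its intersection with a sphere about the origin, one maximizes the inner product with $(y,s-b_j)$ over the unit vectors of the cone. The maximum is positive when $s\ne b_j$. This proves (15).

Let $a=0$. As $(y,s)\to\bar x_{j-1}$, the points in (15) have the form

$$\big(\lambda'p,\ s_j+O(\|y\|^2)\big),\qquad p\in P_{K_j}y,\quad\lambda'\to\lambda. \tag{16}$$

Put $h:=(y,s)-\bar x_{j-1}$. Then $h^+=(\lambda p,0)+o(\|h\|)$. Since $\langle p,y\rangle=\|p\|^2$,

$$\|h^+\|^2+\|h-h^+\|^2=\|h\|^2+2\lambda(\lambda-1)\|p\|^2+o(\|h\|^2).$$

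As $\|p\|\le\|h\|$, this proves (i).

In case (ii), formula (15) is smooth near $\bar x_{j-1}$. Its derivative at that point is $(y,s)\mapsto(\lambda P_{K_j}y,0)$, which has norm $\lambda$.

For (iii), a point $x=(y,s)\in\Omega_j$ near $\bar x_j$ satisfies $x-\bar x_j=(y,0)+O(\|y\|^2)$. Projectors onto cones are positively homogeneous, so $m$ applications of (16) give $T_jx-\bar x_j=(\zeta y,0)+o(\|y\|)$. $\square$

**Example 3.2 (spheres in $\mathbb R^5$).** Let $m\ge3$ and $\theta\in[0,\pi]$. Put $t_1:=\theta/m$ and $t_2:=(\theta-2\pi)/m$. The chord from $e^{it_1}$ to $e^{it_2}$ meets the real axis at $1/\ell_m(\theta)$. Choose $\chi\in[0,1]$ with

$$\chi e^{it_1}+(1-\chi)e^{it_2}=1/\ell_m(\theta),$$

and define, for all $n\ge0$, the unit vectors

$$v_n:=\big(\sqrt\chi\,e^{int_1},\ \sqrt{1-\chi}\,e^{int_2}\big)\in\mathbb C^2.$$

Up to phases and conjugation, these are the vectors of [15, Corollary 4], which are attributed there to [8].

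Since $v_{n+m}=e^{i\theta}v_n$, the planes $K_n:=\mathbb Cv_n$ are $m$-periodic. Moreover,

$$P_{K_n}(wv_{n-1})=wv_n/\ell_m(\theta)\qquad(w\in\mathbb C). \tag{17}$$

The sets (14) are round two-dimensional spheres in $\mathbb C^2\times\mathbb R=\mathbb R^5$. For $a=0$, Lemma 3.1(iii) applies with

$$\zeta=\lambda^m\,\ell_m(\theta)^{-m}e^{i\theta}.$$

When $\theta=0$, all the planes coincide and $\zeta=\lambda^m$. This case of the construction is also valid for $m=2$.

#### 3.1.2 Cyclic projections

We use two facts of Federer [6, Theorem 4.8(7),(8)]. Let $\Omega$ have reach at least $\varrho$, and let $0<\delta<\varrho$. On the set of points within distance $\delta$ of $\Omega$, the projector is Lipschitz with constant $\varrho/(\varrho-\delta)$. For such a point $u$ and its projection $x=P_\Omega u$,

$$\langle u-x,x'-x\rangle\le\frac\delta{2\varrho}\|x'-x\|^2\qquad\text{for all }x'\in\Omega. \tag{18}$$

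In particular, the projectors are single-valued and Lipschitz near any cycle whose steps are shorter than the reach of the corresponding sets. No smoothness is needed for this.

**Theorem 3.3 (exact convergence threshold).** *Let $m\ge2$, $1<L\le\sqrt2$ and $\kappa\ge1/2$. Consider cycles of projectors $P_{\Omega_j}$ that are single-valued near $\bar x_{j-1}$ and satisfy (a) and (b) of Theorem 2.6 with $L_1\cdots L_m=L$.*

*(i) If $\kappa\mu_m(L)<1$, then cyclic projections converge locally linearly to every such cycle, in the sense of (13).*

*(ii) If $\kappa\mu_m(L)\ge1$, then there are $m$ two-dimensional spheres in $\mathbb R^5$ with such a cycle for which (13) fails. If $\kappa\mu_m(L)>1$, the cycle can be chosen repelling, meaning that $\|T_0x-\bar x_0\|/\|x-\bar x_0\|$ tends to a limit greater than $1$ as $x\to\bar x_0$ in $\Omega_0$.*

*Proof.* (i): The function

$$\phi_j(u):=\sup_{x\in\Omega_j}\big(\langle u,x\rangle-\tfrac12\|x\|^2\big)$$

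of Asplund [1] is finite and convex, and $P_{\Omega_j}u\subset\partial\phi_j(u)$. A continuous selection of the subdifferential of a convex function on an open set is its gradient. So Theorem 2.6 applies.

(ii): Use Example 3.2 with $a=0$ and $\lambda=L^{1/m}$. By Lemma 3.1(ii), assumption (a) holds with $L_j=\lambda$.

If $\kappa(L-1)\ge1$, take $\theta=0$. Then $\zeta=L>1$ and $|\zeta-1|\ge1/\kappa$.

Otherwise $m\ge3$, and we can choose $\theta\in(0,\theta_m(L)]$ with $2\sin(\theta/2)=1/\kappa$. Then $|\zeta|=L\,\ell_m(\theta)^{-m}\ge1$, and the inequality is strict if $\kappa\mu_m(L)>1$. Moreover,

$$|\zeta-1|^2=(|\zeta|-1)^2+4|\zeta|\sin^2(\theta/2)\ge\kappa^{-2}.$$

In both cases Lemma 3.1(iii) gives (b). For each fixed $k$ it also gives

$$\frac{\|T_0^kx-\bar x_0\|}{\|x-\bar x_0\|}\to|\zeta|^k\ge1\qquad\text{as }x\to\bar x_0\text{ in }\Omega_0,$$

which is incompatible with (13). $\square$

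Theorem 3.3 does not give the value of the rate $c$. Unlike [13, Theorem 3.2], it also does not cover continua of cycles. The next theorem makes no assumption on fixed points at all.

**Theorem 3.4 (sharp period bound).** *Let $m\ge3$ and $N\ge2$.*

*(i) Let $\Omega_j$ have reach at least $\varrho_j$, and let $0<\delta_j<\varrho_j<\infty$. Suppose that $x_n\in P_{\Omega_n}x_{n-1}$ and $\|x_n-x_{n-1}\|\le\delta_n$ for all $n\ge1$. If $(x_{km})_{k\ge0}$ has least period $N$, then*

$$\prod_{j=1}^m\frac{\varrho_j}{\varrho_j-\delta_j}\ \ge\ \left(\frac{\cos\big(\frac\pi m(1-\frac2N)\big)}{\cos\frac\pi m}\right)^{m}. \tag{19}$$

*(ii) There are such orbits on $m$ two-dimensional spheres in $\mathbb R^5$ for which the left-hand side of (19) is arbitrarily close to the right-hand side.*

*Proof.* (i): The projections along the orbit are unique, so $(x_n)$ is $mN$-periodic and not $m$-periodic. Put $L_j:=\varrho_j/(\varrho_j-\delta_j)$, so that $L_j\delta_j/\varrho_j=L_j-1$. Multiplying (18) by $L_n$ and rearranging gives

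$$L_nx_{n-1}-x_n\in\partial f_n(x_n),\qquad f_n:=\iota_{\Omega_n}+\tfrac{L_n-1}2\|\cdot\|^2.$$

Now apply Theorem 2.8.

(ii): Use Example 3.2 with $\theta=2\pi/N$, $\lambda=\ell_m(\theta)$ and $a>0$. Put $x_n:=(av_n,s_n)\in\Omega_n$. By (17) and the definition of $b_n$,

$$\big(P_{K_n}(av_{n-1}),\ s_{n-1}-b_n\big)=\lambda^{-1}(av_n,\ s_n-b_n).$$

So (15) gives $P_{\Omega_n}x_{n-1}=\{x_n\}$. Since $v_{n+m}=e^{2\pi i/N}v_n$, the sequence $(x_{km})$ has least period $N$.

The reach of $\Omega_j$ is its radius $\varrho_j$. The step lengths $\delta_n:=\|x_n-x_{n-1}\|$ are $m$-periodic, and as $a\downarrow0$,

$$\frac{\delta_j}{\varrho_j}\to\frac{|s_j-s_{j-1}|}{|s_j-b_j|}=1-\frac1\lambda.$$

The left-hand side of (19) therefore tends to $\lambda^m$, which is the right-hand side. $\square$

The last example of this section shows that condition (1) cannot be relaxed under pointwise assumptions.

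**Example 3.5 (unions of circles in $\mathbb R^3$).** Fix $m\ge3$. Let $N\ge2$ and $\omega:=\pi/(mN)$. In $\mathbb Y=\mathbb C$, let $K_j$ be the union of the $N$ lines $\mathbb Re^{in\omega}$ with $n\equiv j\pmod m$.

Each line of $K_{j-1}$ lies between two adjacent lines of $K_j$, at angles $\omega$ and $(m-1)\omega$ from them. Since $m\ge3$, the first is strictly nearer. Thus

$$P_{K_j}y=\cos\omega\;e^{i\omega}y\qquad(y\in K_{j-1}).$$

Take $a=0$ and $\lambda:=(1+\omega^3)/\cos\omega$ in (14). Each $\Omega_j$ is then a union of $N$ great circles of a sphere. Lemma 3.1(iii) applies with $\zeta=(1+\omega^3)^me^{im\omega}$, so the cycle is repelling. It also shows that each $T_j-\mathrm{Id}$ is metrically subregular at $\bar x_j$, relative to $\Omega_j$, with constant

$$\kappa:=\frac1{2\sin(m\omega/2)}.$$

By Lemma 3.1(i), the projectors are pointwise almost firmly nonexpansive at the cycle with violation $\varepsilon_j:=2\lambda(\lambda-1)+\omega^3$. As $N\to\infty$ we have $\varepsilon_j\sim\omega^2$, $\varepsilon\sim m\omega^2$ and $\kappa\sim1/(m\omega)$. Hence

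$$m\,\varepsilon\,\kappa^2\to1.$$

So, for pointwise almost firmly nonexpansive projectors, no constant larger than $1$ can stand on the right of (1). By (16) these projectors are calm at the cycle with modulus $\lambda$, and $\kappa\mu_m(\lambda^m)\to0$. Lipschitz continuity in Theorem 3.3 therefore cannot be weakened to calmness.

### 3.2 Structured optimization

The period bound also applies to the incremental proximal method for a sum $F_1+\dots+F_m$; see [9] for this method in the weakly convex setting. We call $F$ *$\rho$-weakly convex* if $F+\frac\rho2\|\cdot\|^2$ is proper, lower semicontinuous and convex. With a constant step size $\eta\in(0,1/\rho)$, the iteration is

$$x_n=\operatorname*{argmin}_x\Big(F_n(x)+\frac1{2\eta}\|x-x_{n-1}\|^2\Big). \tag{20}$$

In this setting the bound is attained exactly.

**Corollary 3.6 (periods of the incremental proximal method).** *Let $m\ge3$, $N\ge2$, $\rho>0$ and $0<\eta<1/\rho$. There are $\rho$-weakly convex functions $F_1,\dots,F_m$ on some Euclidean space, and an orbit of (20) for which $(x_{km})$ has least period $N$, if and only if*

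$$\eta\rho\ \ge\ 1-\frac{\cos\frac\pi m}{\cos\big(\frac\pi m(1-\frac2N)\big)}. \tag{21}$$

*Proof.* By the sum rule of convex analysis [7], the optimality condition for (20) is

$$x_{n-1}-(1-\eta\rho)x_n\in\eta\,\partial\big(F_n+\tfrac\rho2\|\cdot\|^2\big)(x_n).$$

So every orbit is proximal with constants $L_j=(1-\eta\rho)^{-1}$, and Theorem 2.8 shows that (21) is necessary.

Conversely, assume (21). Choose $\rho'\le\rho$ with $(1-\eta\rho')^{-1}=\ell_m(2\pi/N)$. Take the planes $K_j\subset\mathbb C^2$ of Example 3.2 with $\theta=2\pi/N$, and let $F_j:=\iota_{K_j}-\frac{\rho'}2\|\cdot\|^2$. Then (20) becomes $x_n=\ell_m(2\pi/N)P_{K_n}x_{n-1}$. By (17), $x_n=v_n$ is an orbit, and $(v_{km})$ has least period $N$. $\square$
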